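# Strong Basin of Attraction at Every Separation for Kernel Unmixing by Variable Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

The variable projection loss for unmixing point spread functions (PSFs) with known centers and unknown widths is studied. Existing bounds on its radius of strong convexity rest on coherence, which loses its force when the PSFs overlap. For the kernels $\exp(-|t/\theta|^u)$ with any $u>0$, the coherence condition is removed: a positive radius is established at every separation $\Delta>0$, uniformly in the numbers of spikes, groups and samples. The rate at which the basin collapses as $\Delta\to0$ is also determined. With a bounded number of spikes and dynamic range $\kappa$, the worst-case radius has exact order $\Delta^{4u+1}/\kappa$ for non-integer $u$, and $\Delta^{6u+1}/\kappa$ for odd $u$. For Gaussian kernels with arbitrarily many spikes, it is $\exp(-\Delta^{-2+o(1)})$.

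***Index Terms***: PSF unmixing; variable projection; strong convexity; overlapping kernels; Riesz bounds

## 1. Introduction

In PSF unmixing, several groups of spikes are observed together, each group blurred by its own unknown kernel. A leading application is calibration-free laser-induced breakdown spectroscopy [1], where line positions are tabulated, line widths depend on the species, and lines often overlap.

Michelena, Ferreira Da Costa and Picheral analyzed this problem through coherence, first for joint least squares [2] and then in [3] for the *variable projection method* (VarPro) [4, 5]. The radius of strong convexity in [3, Theorem 1] is positive only when the total coherence is small, which requires a separation $\Delta$ at least comparable to the kernel width. Their later work [6] treats general separable models. It expresses the radius through the smallest Hessian eigenvalue at the minimizer, in a metric that involves the Euclidean norm of all amplitudes, and it observes numerically that the basin collapses as $\Delta\to0$. A separation threshold is also assumed in the VarPro analysis of spike localization [7].

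Related stability results do not cover overlapping PSFs of different widths. Translates of *one* kernel are stable at any separation under mild conditions [8, 9], but the Fourier arguments use the common width. For Gaussians of unequal widths, the bounds of [10, 11] deteriorate exponentially in the number of components.

This paper improves [3, Theorem 1] in three steps. Theorem 1 gives, for general kernels, an explicit radius in which one singular value replaces coherence and the dependence on the model order saturates. Theorem 2, the main result, bounds this singular value at every separation for the whole $u$-Laplace family used in [3]. Theorem 3 gives converse bounds.

Section 2 sets up the model and Section 3 states the results. Sections 4 and 5 prove the lower bounds, and Section 6 constructs the extremal instances.

## 2. Problem Formulation

**Signal and measurement model.** Let $\Theta$ be a compact interval with non-empty interior, and let $g(\cdot,t)\in\mathcal C^2(\Theta)$ for every $t$. The symbol $\partial$ denotes differentiation in $\theta$. There are $M$ spikes at known locations $t_k$. Spike $k$ belongs to a known group $i(k)\in\{1,\dots,p\}$, and group $i$ has $M_i\ge1$ spikes.

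Functions are sampled on the uniform grid $\mathcal S$ of $N$ points in $I=[-T/2,T/2]$, with step $h=T/(N-1)$. Sampled functions carry the inner product $\langle y,y'\rangle=h\sum_{t\in\mathcal S}y(t)y'(t)$, and coefficient vectors carry the Euclidean one. Norms and adjoints $(\cdot)^\top$ refer to these products.

For $a\in\{0,1,2\}$, let $G_a(\boldsymbol\theta)$ have columns $\partial^ag(\theta_{i(k)},\cdot-t_k)$. The observation is
$$
x=x^\star+w,\qquad x^\star=G_0(\boldsymbol\theta^\star)\eta^\star .
$$
We write $\boldsymbol\eta_i^\star\in\mathbb R^{M_i}$ for the amplitudes of group $i$.

**The variable projection method.** Where $G_0(\boldsymbol\theta)$ is injective, put
$$
\hat\eta=G_0(\boldsymbol\theta)^+x,\qquad r=x-G_0(\boldsymbol\theta)\hat\eta,\qquad \mathcal L(\boldsymbol\theta)=\tfrac12\|r\|^2 .
$$
This is the loss of [3] multiplied by $Nh$. The box $\mathcal B(\varepsilon)=\{\boldsymbol\theta\in\Theta^p:\|\boldsymbol\theta-\boldsymbol\theta^\star\|_\infty\le\varepsilon\}$ is a *strong basin of attraction* if $\mathcal L$ is strongly convex on it.

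## 3. Convergence of the VarPro Estimator

### 3.1. Preliminaries

**Separation and dynamic range.** Let $\Delta>0$ be any number with $|t_j-t_k|\ge\Delta$ for $j\ne k$. Set
$$
\eta_{\min}=\min_i\|\boldsymbol\eta^\star_i\|/\sqrt{M_i},\qquad \kappa=\|\eta^\star\|_\infty/\eta_{\min}.
$$
We assume $\eta_{\min}>0$. The statement of [3, Theorem 1] has no such hypothesis, but one is necessary. If $\boldsymbol\eta_i^\star=0$ and $w=0$, then $\mathcal L$ vanishes on the $i$-th coordinate line through $\boldsymbol\theta^\star$. No statement of [3] is used below.

**Conditioning and decay.** Let $\varphi(t)=\max_{a\le2,\,\theta\in\Theta}|\partial^ag(\theta,t)|$. Consider the matrix with entries $(1+|t-t_k|)\varphi(t-t_k)$, for $t\in\mathcal S$ and $k\le M$. Let $b$ be its largest column norm and $B$ its operator norm. Define
$$
\sigma=\min_{\|z\|=1}\big\|[G_0(\boldsymbol\theta^\star),G_1(\boldsymbol\theta^\star)]z\big\|,\qquad m=\min\Big\{M,\;1+\frac{24B}{\sigma\Delta}\Big\}.
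$$
Then $\sigma\le b\le B$. The number $m$ acts as an effective model order.

**Noise level.** Noise is measured by the smaller of its norm and a multiple of its correlation with the atoms:
$$
\mu_w=\max_{a\le2,\;k\le M,\;\theta\in\Theta}|\langle w,\partial^ag(\theta,\cdot-t_k)\rangle|,\qquad n_w=\min\Big\{\|w\|,\frac{2\sqrt m\,\mu_w}{\sigma}\Big\}.
$$
A correlation measure of noise also appears in [6, Remark 1].

### 3.2. Radius of Convergence

**Theorem 1 (General kernels).** *Assume $\sigma>0$ and $n_w<\sigma^2\eta_{\min}/(80b)$, and set*
$$
\varepsilon_0=\frac1{\kappa B\sqrt m}\Big(\frac{\sigma^2}{80\,b}-\frac{n_w}{\eta_{\min}}\Big). \tag{1}
$$
*On $\mathcal B(\varepsilon_0)$, the matrix $G_0$ is injective and*
$$
\nabla^2\mathcal L\succeq\frac{\sigma^2}{8}\operatorname{diag}\big(\|\boldsymbol\eta_1^\star\|^2,\dots,\|\boldsymbol\eta_p^\star\|^2\big).
$$
*The minimizer $\hat{\boldsymbol\theta}$ of $\mathcal L$ over this box satisfies $\sum_i\|\boldsymbol\eta_i^\star\|^2(\hat\theta_i-\theta_i^\star)^2\le8\|w\|^2/\sigma^2$.*

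The next two theorems concern the $u$-Laplace kernel $g(\theta,t)=\exp(-|t/\theta|^u)$, with $u>0$ and $\Theta\subset(0,\infty)$. The letters $c,C$ denote positive constants that depend **only on $u$ and $\Theta$** and may change between occurrences. Define
$$
\nu=\begin{cases}2u,&u\notin\mathbb N,\\ 3u,&u\text{ odd},\end{cases}
\qquad
\Lambda=\begin{cases}\Delta^{-2}\log^3(1/\Delta),&u=2,\\ \Delta^{-2u/(u-2)}\log(1/\Delta),&u=4,6,\dots\end{cases}
$$

**Theorem 2 (A basin at every separation).** *Let $0<\Delta\le1/2$ and $T\ge1$, and suppose $[t_k-\Delta/2,t_k+\Delta/2]\subset I$ for all $k$. The following hold for all $p$, $M$ and $\boldsymbol\theta^\star\in\Theta^p$.*

*(a) Suppose $u$ is not an even integer and $h\le c\Delta$. Then $\sigma\ge c\Delta^{\nu+1/2}$. If also $n_w\le c\Delta^{2\nu+1}\eta_{\min}$, then*
$$
\varepsilon_0\ge\frac{c\,\Delta^{2\nu+1}}{\kappa\,\min\{M,\Delta^{-(\nu+3)/2}\}} .
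$$

*(b) Suppose $u$ is an even integer and $h\le c\Lambda^{-2}$. Then $\sigma\ge e^{-C\Lambda}$. If also $n_w\le e^{-C\Lambda}\eta_{\min}$, then $\varepsilon_0\ge e^{-C\Lambda}/\kappa$.*

**Theorem 3 (Converse bounds).** *For every sufficiently small $\Delta$, there are $\Delta$-separated instances with the following properties whenever $T$ and $1/h$ are large enough.*

*(a) Suppose $u$ is not an even integer, and let $\kappa\ge2^{\lfloor\nu\rfloor+2}$. There is a noiseless instance with $p=3$, $M=\lfloor\nu\rfloor+4$, positive amplitudes and dynamic range $\kappa$, for which $\nabla^2\mathcal L$ has a negative eigenvalue at a point of $\mathcal B(C\Delta^{2\nu+1}/\kappa)$. There is also an instance with $\|w\|\le C\Delta^{2\nu+1}\eta_{\min}$ for which this happens at $\boldsymbol\theta^\star$.*

*(b) Suppose $u=2$. There is a noiseless instance with $\kappa=1$ for which $\mathcal B(e^{-c/\Delta^2})$ is not a strong basin of attraction.*

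The radius in [3] requires the total coherence of the atoms $\partial g$ to be less than half their energy. This fails once $\Delta/\theta^\star$ is below a constant, and [3, Fig. 1] labels the regions with no positive radius as ill-posed. Theorem 2 gives a basin throughout those regions, with a radius that stays bounded below as spikes and groups are added.

In case (a), the order of the noise threshold is optimal, and so is the order of the radius in both $\Delta$ and $\kappa$ for bounded $M$. For the Laplace kernel $u=1$, this order is $\Delta^7/\kappa$. For non-integer $u$ the exponent $4u+1$ grows with $u$. The advantage of large $u$ reported in [3] therefore reverses under strong overlap.

No fixed signal-to-noise threshold is needed for white noise. Suppose the samples of $w$ are independent $\mathcal N(0,\varsigma^2)$ variables. Bound the maximum over $\theta$ in $\mu_w$ by an endpoint value plus the integral of the absolute derivative. For each $a$ and $k$, this bound has sub-Gaussian norm at most $C\varsigma\sqrt h$. A union bound gives $\mu_w\le C\varsigma\sqrt{h\log(2M/\alpha)}$ with probability at least $1-\alpha$. The noise conditions of Theorem 2 thus hold for any $\varsigma$ once $N$ is large.

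## 4. Proof of Theorem 1

For $v\in\mathbb R^p$, let $D=\operatorname{diag}(v_{i(k)})_{k\le M}$. The Hessian of $\mathcal L$ is a Schur complement of the Hessian of the joint loss $\frac12\|x-G_0(\boldsymbol\theta)\eta\|^2$ at $\eta=\hat\eta$ [5, 6]. Explicitly, $v^\top\nabla^2\mathcal L\,v=\min_{\xi\in\mathbb R^M}\mathcal Q(v,\xi)$, where
$$
\mathcal Q(v,\xi)=\|G_1D\hat\eta+G_0\xi\|^2-\langle r,\;G_2D^2\hat\eta+2G_1D\xi\rangle. \tag{2}
$$

We control $r$ and $\hat\eta$ near each spike with the commutator method for localized matrices [12, 13]. For $0<\gamma\le1$, let $W_j(t)=(1+\gamma|t-t_j|)^{-1}$. This weight multiplies sampled functions pointwise, and it multiplies the $k$-th entry of a coefficient vector by $W_j(t_k)$. By separation,
$$
\sum_kW_j(t_k)^2\le1+\frac2{\gamma\Delta},\qquad \sup_t\sum_jW_j(t)^2\le2+\frac2{\gamma\Delta}. \tag{3}
$$
Write $W=W_j$. Since $|W(t)-W(t_k)|\le\gamma|t-t_k|W(t)W(t_k)$, every matrix $H$ with $|H_{t,k}|\le\varphi(t-t_k)$ satisfies
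$$
\begin{aligned}
\|WHz\|&\le B\|Wz\|,\\
\|WHz-HWz\|&\le\gamma B\|Wz\|,\\
\|WHz-W^{-1}HW^2z\|&\le2\gamma B\|Wz\|.
\end{aligned} \tag{4}
$$

**Lemma 4 (Locality of the projection).** *Suppose the singular values of $G_0$ are at least $s>0$, and take $\gamma=s/(6B)$. If $y=G_0z+e$ and $Y=\|Wy\|+\|WG_0^\top e\|/s$, then $\|We\|\le3Y$ and $s\|Wz\|\le5Y$.*

*Proof.* Let $Y_1,Y_2$ be the two summands of $Y$, and put $E=\|We\|$ and $Z=s\|Wz\|$. The second line of (4) gives
$$
Z\le\|G_0Wz\|\le Y_1+E+Z/6,
$$
so $Z\le1.2(Y_1+E)$. Next, $\langle We,W^{-1}G_0W^2z\rangle=\langle WG_0^\top e,Wz\rangle$. The third line of (4) therefore gives
$$
E^2=\langle We,Wy\rangle-\langle We,WG_0z\rangle\le EY_1+EZ/3+Y_2Z .
$$
Together these imply $0.6E^2\le1.4EY+0.3Y^2$. Hence $E\le3Y$ and $Z\le5Y$. ∎

*Proof of Theorem 1.* Fix $\boldsymbol\theta\in\mathcal B(\varepsilon_0)$ and put $s=\sigma/2$. The matrix $[G_0,G_1]$ differs from its value at $\boldsymbol\theta^\star$ by at most $\sqrt2\,\varepsilon_0B\le\sigma/2$ in norm, so its singular values are at least $s$. Take $\gamma=s/(6B)$. By (3), $\sum_kW_j(t_k)^2\le m$. The mean value theorem, (4) and (1) give, for every $j$,
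$$
\|W_j(x^\star-G_0\eta^\star)\|+n_w\le\varepsilon_0B\sqrt m\,\|\eta^\star\|_\infty+n_w=\frac{s^2\eta_{\min}}{20b}=:Y_0 .
$$

Apply Lemma 4 with $z=\hat\eta-\eta^\star$ in one of two ways.

- If $n_w=\|w\|$, take $y=x-G_0\eta^\star$ and $e=r$. Then $G_0^\top e=0$.
- Otherwise take $y=x^\star-G_0\eta^\star$ and $e=r-w$. The entries of $G_0^\top e$ are then bounded by $\mu_w=sn_w/\sqrt m\le bY_0$.

In both cases $Y\le Y_0$. We have $W_j(t_j)=1$, and the $j$-th column of $W_j^{-1}G_a$ has norm at most $b$. Letting $j$ vary gives
$$
\|\hat\eta-\eta^\star\|_\infty\le\frac{5Y_0}s\le\frac{\eta_{\min}}8,\qquad \|G_a^\top r\|_\infty\le4bY_0=\frac{s^2\eta_{\min}}5=:\rho .
$$

Let $V^2=\sum_iM_iv_i^2$ and $U=\|D\hat\eta\|$. From $\|D\eta^\star\|\ge\eta_{\min}V$ we obtain $U\ge\frac78\|D\eta^\star\|$ and $\rho V\le s^2U/4$. By (2),
$$
\mathcal Q(v,\xi)\ge s^2(U^2+\|\xi\|^2)-\rho VU-2\rho V\|\xi\|\ge\tfrac{11}{16}s^2U^2\ge\tfrac{\sigma^2}8\|D\eta^\star\|^2 .
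$$
This is the Hessian bound. The error bound follows from strong convexity and $\mathcal L(\boldsymbol\theta^\star)-\mathcal L(\hat{\boldsymbol\theta})\le\frac12\|w\|^2$. ∎

## 5. Proof of Theorem 2

We may assume $h\le1$. Since $\varphi(t)\le Ce^{-c|t|^u}$, the Schur test gives
$$
b\le C,\qquad B^2\le C\min\{M,\Delta^{-1}\}.
$$
The bounds on $\varepsilon_0$ follow by inserting these estimates and the bounds on $\sigma$ into (1). In case (a), for instance, $m\le C\Delta^{-\nu-2}$, so $B\sqrt m\le C\min\{M,\Delta^{-(\nu+3)/2}\}$. It remains to bound $\sigma$.

### 5.1. Kernels with a Singular Center

Suppose $u$ is not an even integer, and set $K=\lfloor\nu\rfloor+2$. With $X=|t/\theta|^u$, we have $g=e^{-X}$ and $\partial g=(u/\theta)Xe^{-X}$. The pair $(g,\partial g)$ is related to $(e^{-X},(1+X)e^{-X})$ by a uniformly invertible matrix. The next lemma therefore proves part (a).

**Lemma 5.** *Let $f=\sum_kf_k$, where $f_k=(\alpha_k+\beta_k(1+X_k))e^{-X_k}$ and $X_k=|(t-t_k)/\theta_{i(k)}|^u$. If $h\le c\Delta$, then*
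$$
\|f\|^2\ge c\sum_k\big(\Delta^{2u+1}\alpha_k^2+\Delta^{2\nu+1}\beta_k^2\big).
$$
*The same bound holds in $L^2(\mathbb R)$.*

*Proof.* Let $\delta=c_0\Delta$, with $c_0\le1/4$ to be chosen, and let $A_k=\delta^u|\alpha_k|+\delta^\nu|\beta_k|$. Define seminorms that ignore polynomials of degree below $K$:
$$
[y]_j^2=\min_{\deg P<K}\;\frac h\delta\sum_{t\in\mathcal S,\;|t-t_j|\le\delta}|y(t)-P(t)|^2 .
$$

First consider $f_j$. We have $e^{-X}=1-X+O(X^2)$ and $(1+X)e^{-X}=1-X^2/2+X^3/3+O(X^4)$. For odd $u$, the term $X^2$ is a polynomial in $t$ of degree below $K$. Thus, modulo such polynomials and for $|s|\le1$,
$$
f_j(t_j+\delta s)=d\,\alpha_j\delta^u|s|^u+d'\beta_j\delta^\nu|s|^\nu+O(\delta^uA_j),\qquad c\le|d|,|d'|\le C .
$$
The exponents $u$ and $\nu$ are distinct, and neither is an even integer. So $1,s,\dots,s^{K-1},|s|^u,|s|^\nu$ are linearly independent on $[-1,1]$. Their discrete Gram matrix converges to the continuous one as $h/\delta\to0$, uniformly in the offset of the grid. Hence $[f_j]_j\ge cA_j$ whenever $c_0$ and $h/\delta$ are small enough, with $c$ independent of $c_0$.

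Next consider the other terms. For $t\ne0$,
$$
\Big|\frac{d^K}{dt^K}e^{-X}\Big|\le C|t|^{u-K},\qquad\Big|\frac{d^K}{dt^K}(1+X)e^{-X}\Big|\le C|t|^{\nu-K}. \tag{5}
$$
These bounds follow from the power series for $|t|\le1$, and from the decay of $e^{-X}$ for $|t|\ge1$. Taylor's formula then gives $[f_k]_j\le CA_k(\delta/|t_k-t_j|)^{K-\nu}$ for $k\ne j$.

Since $K-\nu>1$, the matrix of these coefficients has row and column sums at most $Cc_0^{K-\nu}$. For small $c_0$, the Schur test yields $\sum_j[f]_j^2\ge c\sum_jA_j^2$. The windows are disjoint, so $\|f\|^2\ge\delta\sum_j[f]_j^2$, which proves the bound. Letting $T\to\infty$ and $h\to0$ gives the $L^2(\mathbb R)$ version. ∎

### 5.2. Entire Kernels

Suppose $u$ is even. An element of the range of $[G_0,G_1]$ is the sampled version of an entire function
$$
f=\sum_kf_k,\qquad f_k(z)=\big(\alpha_k+\beta_k(z-t_k)^u\big)e^{-a_k(z-t_k)^u},
$$
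with real $\alpha_k,\beta_k$ and $a_k=\theta_{i(k)}^{-u}\in[c,C]$. Normalize so that $\max_k(|\alpha_k|+|\beta_k|)=1$. Since $\operatorname{Re}(t+\mathrm iy)^u\ge t^u/2-Cy^u$,
$$
|f(z)|\le C\Delta^{-1}e^{C|\operatorname{Im}z|^u}. \tag{6}
$$
Put $R=\Delta^{-1}\log(1/\Delta)$ if $u=2$, and $R=\Delta^{-2/(u-2)}$ otherwise. Then $R\ge1$ and $\Lambda=R^u\log(1/\Delta)$.

**Lemma 6 (A value that survives cancellation).** *There are an index $j$ and a point $z_*\in\mathbb C$ with $|z_*-t_j|\le CR$ and $|f(z_*)|\ge e^{-CR^u}$.*

For $u=2$, we take from Kalai, Moitra and Valiant [10, 11] the idea of deconvolving and counting sign changes. Here the deconvolution goes down to the component with the *largest coefficient*, although narrower components may be present, and a moment correction is hidden under its peak.

Let $p_\tau(t)=(4\pi\tau)^{-1/2}e^{-t^2/(4\tau)}$, and let $Z(y)$ be the number of sign changes of $y$. We use the variation-diminishing property [14]: $Z(p_\tau*y)\le Z(y)$ for bounded integrable $y$.

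*Proof for $u=2$.* Choose $j$ with $|\alpha_j|+|\beta_j|=1$, and translate so that $t_j=0$. For $L\ge1$, let $f^L=\sum_{|t_k|\le L}f_k$. Let $n$ be four times the number of its terms, so that $n\le12L/\Delta$. Completing the square gives
$$
F(t):=e^{-t^2}f^L(t)=\sum_{|t_k|\le L}(p_{\tau_k}*\mu_k)(t),\qquad\tau_k=\frac1{4(1+a_k)} .
$$
Here $\mu_k$ is a combination of the Dirac mass at $s_k=a_kt_k/(1+a_k)$ and its first two derivatives. Its coefficients satisfy $|\mu_{k,l}|\le Ce^{-ct_k^2}$ for $l=0,1,2$. Moreover $\mu_{j,1}=0$ and $|\mu_{j,0}|+|\mu_{j,2}|\ge c$.

*Step 1: a dominant peak.* Let $\delta=c_0\Delta^3$ with $c_0$ small, let $\tau=\tau_j-\delta^2>0$, and set
$$
U=\sum_{|t_k|\le L,\;\tau_k>\tau}p_{\tau_k-\tau}*\mu_k .
$$
We have $|p_{\tau'}^{(l)}(t)|\le C|t|^{-l-1}$ for all $\tau'>0$, and $|s_k|\ge c|t_k|$. On $[-\delta,\delta]$, the terms with $k\ne j$ therefore contribute at most $C\sum_{k\ne j}|t_k|^{-3}\le C\Delta^{-3}$.

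At $t=\delta s$, term $j$ equals $\delta^{-1}(\mu_{j,0}p_1(s)+\delta^{-2}\mu_{j,2}p_1''(s))$. The functions $p_1$ and $p_1''$ are linearly independent, so by compactness this term has modulus at least $c/\delta$ on an interval $J\subset[-\delta,\delta]$ of length $c\delta$. For small $c_0$ we conclude that $|U|\ge2$ on $J$.

*Step 2: counting sign changes.* Let $e$ be supported on $J$ with $|e|\le1$. We claim that $H=F-p_\tau*e$ is non-zero and that $Z(H)\le n$.

Build $H$ from the zero function by going through the levels $\{\tau_k\}\cup\{\tau\}$ in decreasing order. On reaching level $\tau$, the current function is $U$, and we subtract $e$. At each level, we then add the $\mu_k$ belonging to that level and convolve with $p_d$, where $d$ is the gap to the next level, or to $0$ after the last one.

Subtracting $e$ changes no sign, by Step 1. To treat the addition of $\mu_k$, replace the current function on $[s_k-\epsilon,s_k+\epsilon]$ by the quadratic polynomial whose moments of orders $0,1,2$ on that interval equal those of $\mu_k$. Terms with the same level and location are merged first. Each replacement adds at most four sign changes.

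The quadratic is $O(\epsilon^{-3})$, so by Taylor's formula the result of the following convolution converges pointwise to the desired function as $\epsilon\to0$. Neither convolution nor a pointwise limit increases the count. Hence $Z(H)\le n$.

Finally, $U-e$ is a non-zero integrable function. Adding a finitely supported distribution to such a function cannot give zero, and convolution with $p_d$ is injective. Hence $H\ne0$, and the claim holds.

The polynomial whose roots are the sign changes of $H$ has a non-zero integral against $H$. So $H$ is not orthogonal to all polynomials of degree at most $n$.

*Step 3: matching moments.* Let $Q_0,\dots,Q_n$ be the orthonormal Legendre polynomials of $J$. The polynomials $P_l(t)=\int Q_l(t+\mathrm iy)p_\tau(y)\,dy$ have degree $l$ and satisfy $p_\tau*P_l=Q_l$. Set
$$
e=\mathbf 1_J\sum_{l=0}^n\Big(\int FP_l\Big)Q_l .
$$
Then $F-p_\tau*e$ is orthogonal to every $P_l$. Step 2 forces $\sup|e|>1$.

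We have $|Q_l(z)|\le(C(1+|z|)/\delta)^{n+1}$, and therefore $|P_l(t)|\le(Cn(1+|t|)/\delta)^{n+1}$. Integrating against $|F|=e^{-t^2}|f^L|$ gives
$$
1<(Cn/\delta)^{Cn}\sup_{t\in\mathbb R}e^{-t^2/2}|f^L(t)| .
$$

Take $L=\Gamma R$ with $\Gamma\ge2$. The supremum is then at least $\exp(-C\Gamma\log\Gamma\cdot R^2)$. The discarded terms satisfy $e^{-t^2/2}|f-f^L|\le C\Delta^{-1}e^{-c\Gamma^2R^2}$. For a large constant $\Gamma$, it follows that $\sup_te^{-t^2/2}|f(t)|\ge e^{-CR^2}$. By (6), this supremum is attained at a point with $|t|\le CR$. ∎

For $u\ge4$, we use a different mechanism: on a distant horizontal line, each atom concentrates into two narrow peaks.

*Proof for $u\ge4$.* Let $\psi(s)=-\operatorname{Re}(s+\mathrm i)^u$, and write $s=\cot\phi$ with $0<\phi<\pi$. The critical points of $\psi$ satisfy $\cos((u-1)\phi)=0$, and there $\psi=\pm\sin^{1-u}\phi$. So $\psi$ has a positive maximum, attained exactly at $\pm s_0$, where $s_0=\cot\phi_0$ and $\phi_0=\pi/(2u-2)$.

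Let $\zeta=s_0+\mathrm i$ and $q=\binom u2\zeta^{u-2}$. Then $\zeta^{u-1}$ is purely imaginary, $\zeta^u$ is not real, and $0<\arg q<\pi/2$. In particular the two maxima are non-degenerate, so $\psi(s)\le\psi(s_0)-c(|s|-s_0)^2$ on $\mathbb R$.

Put $y=\Gamma R$ and $\lambda=y^{1-u/2}=\Gamma^{1-u/2}\Delta$. Below, $o(1)$ refers to $\Gamma\to\infty$ and is uniform in all data. Let $A_k=|f_k(t_k+y\zeta)|$. Since $\zeta^u\notin\mathbb R$,
$$
|\alpha_k+\beta_ky^u\zeta^u|\ge c(|\alpha_k|+|\beta_k|y^u).
$$
This gives $\max_kA_k\ge c$. Together with the bound on $\psi$, it also gives
$$
|f_k(t_k+t+\mathrm iy)|\le CA_k\,e^{-c(|t|-ys_0)^2/\lambda^2},\qquad t\in\mathbb R. \tag{7}
$$
For bounded real $\xi$, the binomial expansion yields
$$
f_k(t_k+y\zeta+\lambda\xi)=f_k(t_k+y\zeta)\,e^{\mathrm i\omega_k\xi-a_kq\xi^2}(1+o(1)), \tag{8}
$$
with $\omega_k$ real. By conjugate symmetry, the same expansion holds at the left peak $t_k-y\bar\zeta$, with $\bar q$ in place of $q$.

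Choose $j$ maximizing $A_j$. Fix a constant $\varrho>0$ such that $2\theta^{-u}|q|\varrho^2\le1$ on $\Theta$, and set $z_l=t_j+y\zeta+l\varrho\lambda$ for $l\in\{-1,0,1\}$. By (8), $|f_j(z_l)|\ge cA_j$. At most one index $k$ has its left peak at distance less than $\Delta/2$ from $z_0$, and $k\ne j$ for large $\Gamma$. By (7) and separation, all terms other than $f_j$ and $f_k$ sum to $o(1)A_j$ at the three points.

Suppose that $|f(z_l)|\le A_j/\Gamma$ at all three points. Then the index $k$ exists, and $f_k(z_l)/f_j(z_l)=-1+o(1)$. By (7), the left peak of $f_k$ lies within $C\lambda$ of $z_0$, so (8) applies to both terms. Comparing $f_j(z_1)f_j(z_{-1})/f_j(z_0)^2$ with the same ratio for $f_k$ gives
$$
e^{-2a_jq\varrho^2}=e^{-2a_k\bar q\varrho^2}+o(1).
$$
The first exponential has imaginary part at most $-c$, and the second has imaginary part at least $c$. This is impossible for a large constant $\Gamma$. Hence $|f(z_l)|\ge c$ for some $l$. ∎

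*Proof of Theorem 2(b).* We first transfer the value from Lemma 6 to the samples. Translate so that $t_j=0$, and let $J\subset I$ be a unit interval containing $0$. A polynomial $P$ of degree at most $n$ satisfies the Bernstein and Markov inequalities [15]
$$
|P(z_*)|\le(C_1R)^n\sup_J|P|,\qquad\sup_J|P'|\le2n^2\sup_J|P|,
$$
where the constant $C_1$ is chosen so that also $C_1R\ge1+|z_*|$.

Let $P$ be the Taylor polynomial of $f$ at $0$ of degree $n$. By (6) and Cauchy's estimate on the circle of radius $2C_1R$,
$$
|(f-P)(z_*)|\le e^{CR^u}2^{-n},\qquad\sup_J|f-P|\le e^{CR^u}(2C_1R)^{-n}.
$$
Take $n=\lceil C_2R^u\rceil$ with $C_2$ large. Then
$$
\sup_J|P|\ge\tfrac12|f(z_*)|(C_1R)^{-n}\ge e^{-C\Lambda},\qquad \sup_J|f-P|\le\tfrac14\sup_J|P|.
$$
By Markov's inequality, $|f|\ge\frac14\sup_J|P|$ on a subinterval of length $1/(4n^2)$. The assumption $h\le c\Lambda^{-2}$ ensures $h\le1/(8n^2)$, so $\|f\|\ge e^{-C\Lambda}$. With $\mathcal A=[G_0,G_1]$, we have proved
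$$
\|z\|_\infty\le K_0\|\mathcal Az\|\quad\text{for all }z\in\mathbb R^{2M},\qquad K_0=e^{C\Lambda}.
$$

We now pass to the Euclidean norm. Apply this inequality to $W_jz$, with the weight acting on both halves of $z$. By (4), the two entries of $z$ attached to spike $j$ are bounded by $K_0(\|W_j\mathcal Az\|+2\gamma B\|W_jz\|)$. Squaring, summing over $j$ and using (3), we get
$$
\|z\|^2\le\frac{CK_0^2}{\gamma\Delta}\big(\|\mathcal Az\|^2+\gamma^2B^2\|z\|^2\big).
$$
Since $B^2\le C/\Delta$, the choice $\gamma=c\Delta^2/K_0^2$ lets the left side absorb the last term. Thus $\sigma\ge e^{-C\Lambda}$. ∎

## 6. Extremal Instances: Proof of Theorem 3

We work in $L^2(\mathbb R)$ and write $g_\theta=g(\theta,\cdot)$. Each construction ends with a strict inequality that depends continuously on finitely many inner products. It therefore persists for the sampled problem once $T$ and $1/h$ are large.

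**Kernels with a singular center.** The idea is to build a cluster with a nearly flat direction, and then bend that direction by misfitting one other spike. Fix $\theta_0$ in the interior of $\Theta$, and let $X=|t/\theta_0|^u$ and $K=\lfloor\nu\rfloor+2$. Define
$$
\begin{aligned}
\chi_1&=\partial g_{\theta_0}+\tfrac u{\theta_0}g_{\theta_0}=\tfrac u{\theta_0}(1+X)e^{-X},\\
\chi_2&=\partial^2g_{\theta_0}+\tfrac{2u}{\theta_0}\partial g_{\theta_0}+\tfrac{u(u-1)}{\theta_0^2}g_{\theta_0}=\tfrac u{\theta_0^2}\big((u-1)(1+X)+uX^2\big)e^{-X}.
\end{aligned}
$$
Neither power series has a term linear in $X$. Both functions therefore satisfy the second bound in (5), and near $0$ both equal a polynomial of degree below $K$ plus $O(|t|^\nu)$.

Let $\mathcal Dy=\sum_{k=0}^K(-1)^k\binom Kky(\cdot-k\Delta)$. Then $\mathcal D\chi_l$ is $O(\Delta^\nu)$ for $|t|\le2K\Delta$, and $O(\Delta^K|t|^{\nu-K})$ elsewhere. With Lemma 5, this gives
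$$
\|\mathcal D\chi_1\|+\|\mathcal D\chi_2\|\le C\Delta^{\nu+1/2},\qquad\|\mathcal Dg_{\theta_0}\|\ge c\Delta^{u+1/2}. \tag{9}
$$

*The limiting subspace.* Let $V_\Delta$ be the span of $g_{\theta_0}(\cdot-k\Delta)$ for $0\le k\le K$. Its elements have Fourier transforms $Q((e^{-\mathrm i\Delta\omega}-1)/\Delta)\,\hat g_{\theta_0}(\omega)$, with $Q$ a real polynomial of degree at most $K$. Let $V_0$ consist of the $L^2$ functions with transforms $Q(-\mathrm i\omega)\hat g_{\theta_0}(\omega)$ for such $Q$.

By dominated convergence, every element of $V_0$ is a limit of elements of $V_\Delta$ as $\Delta\to0$. Conversely, a bounded sequence from the spaces $V_\Delta$ has bounded polynomials $Q$, because $\hat g_{\theta_0}\ne0$ near $0$. Its weak limits thus lie in $V_0$. It follows that the projector onto $V_\Delta^\perp$ converges strongly to the projector $\Pi$ onto $V_0^\perp$.

We have $\chi_2\notin V_0$. Otherwise $|\hat g_{\theta_0}|\le C|\hat\chi_2|$ for large $|\omega|$, so $\|\mathcal Dg_{\theta_0}\|\le C\|\mathcal D\chi_2\|+C\Delta^K$, contradicting (9). Since $V_0$ is invariant under reflection, $\Pi\chi_2$ is even and non-zero.

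*The perturbing width.* The functions $F(\vartheta)=\langle g_\vartheta,\Pi\chi_2\rangle$ and $E(\vartheta)=\|\Pi g_\vartheta\|^2$ are real-analytic on $(0,\infty)$. Uniqueness for the Laplace transform gives $F\not\equiv0$. As $\vartheta\to\infty$, the functions $g_\vartheta/\|g_\vartheta\|$ tend weakly to zero. Since $V_0$ is finite-dimensional, $F^2/E\to0$. So $F^2/E$ is constant on no interval, and we may fix $\vartheta$ in the interior of $\Theta$ with
$$
E(\vartheta)>0,\qquad\Phi:=F'(\vartheta)-\frac{F(\vartheta)E'(\vartheta)}{2E(\vartheta)}\ne0 .
$$

*The instance.* Place spikes of width $\theta_0$ and amplitude $\binom Kk$ at $k\Delta$, for $0\le k\le K$. Even and odd $k$ form groups 1 and 2. Group 3 is one spike at $-\Delta$, with width $\vartheta+\varepsilon$ and amplitude $A\ge\kappa$ chosen so that the dynamic range is $\kappa$. Set $A\varepsilon=\Gamma\operatorname{sign}(\Phi)\Delta^{2\nu+1}$, where $\Gamma$ is a constant, and evaluate the loss at $\boldsymbol\theta=(\theta_0,\theta_0,\vartheta)$.

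The misfit $y=x-G_0(\boldsymbol\theta)\eta^\star$ satisfies $y/(A\varepsilon)\to\partial g_\vartheta$ as $\Delta\to0$, uniformly in $A\ge1$. Hence
$$
\frac r{A\varepsilon}\to\Pi\,\partial g_\vartheta-\frac{E'(\vartheta)}{2E(\vartheta)}\Pi g_\vartheta,
$$
and the inner product of this limit with $\chi_2$ is $\Phi$. Lemma 5 also gives $\|\hat\eta-\eta^\star\|\le C\Delta^{-u-1/2}\|y\|=o(\Delta^{\nu+1/2})$, since $\nu>u$.

In (2), take $v=(1,-1,0)$ and $\xi=(u/\theta_0)D\hat\eta$. Using $r\perp V_\Delta$ and (9),
$$
\begin{aligned}
\mathcal Q(v,\xi)&=\Big\|\sum_{k=0}^K(-1)^k\hat\eta_k\chi_1(\cdot-k\Delta)\Big\|^2-\sum_{k=0}^K\hat\eta_k\langle r,\chi_2(\cdot-k\Delta)\rangle\\
&\le\big(C-2^K\Gamma|\Phi|+o(1)\big)\Delta^{2\nu+1},
\end{aligned}
$$
with $C$ independent of $\Gamma$. This is negative for a large constant $\Gamma$ and small $\Delta$, while $|\varepsilon|\le\Gamma\Delta^{2\nu+1}/\kappa$.

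The same $x$ is also an observation with ground truth $\boldsymbol\theta$ and noise $w=y$, of norm $O(\Delta^{2\nu+1})$. Since $\eta_{\min}\ge1$, this proves (a).

**Gaussian kernels.** Here an exponentially small change of one width makes a fitted amplitude vanish. Fix interior widths $\theta_0<\theta_1$ and put $\tau_l=\theta_l^2/4$, so that $g_{\theta_l}=\sqrt\pi\,\theta_l\,p_{\tau_l}$. Let
$$
\Omega=1/\Delta,\qquad\beta=(\tau_1-\tau_0)/12,\qquad\varepsilon=e^{-\beta\Omega^2},\qquad K=\lceil1/\varepsilon\rceil .
$$
Place spikes of width $\theta_1$ and amplitudes $\eta_k^\star=\pm1$ at $2k\Delta$, for $|k|\le K$. Place one spike of width $\theta_0$ and amplitude $1$ at $\Delta$. Each spike forms its own group.

Let $\boldsymbol\theta$ be obtained from $\boldsymbol\theta^\star$ by changing $\tau_0$ to $\tau_0+\varepsilon$. Put $y=\varepsilon^{-1}(p_{\tau_0}-p_{\tau_0+\varepsilon})(\cdot-\Delta)$, and write its projection on the range of $G_0(\boldsymbol\theta)$ as
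$$
d_*\,p_{\tau_0+\varepsilon}(\cdot-\Delta)+\sum_{|k|\le K}d_k\,p_{\tau_1}(\cdot-2k\Delta).
$$
Then $\hat\eta_k=\eta_k^\star+\varepsilon d_k\theta_0/\theta_1$, and the $d_k$ do not depend on the signs $\eta^\star_k$.

*The projection error is small.* We have $|\hat y(\omega)|\le\omega^2e^{-\tau_0\omega^2}$. Take a smooth even cutoff $0\le\chi\le1$ that equals $1$ on $[-1,1]$ and is supported in $[-3/2,3/2]$. Let $S(\omega)=\sum_kS_ke^{-2\mathrm ik\Delta\omega}$ be the $\pi\Omega$-periodization of $\chi(\omega/\Omega)\hat y(\omega)e^{\tau_1\omega^2}$.

The difference $S(\omega)e^{-\tau_1\omega^2}-\hat y(\omega)$ vanishes for $|\omega|\le\Omega$ and has modulus at most $2\omega^2e^{-\tau_0\omega^2}$ elsewhere. Integrating by parts $l$ times gives $|S_k|\le C_le^{3\tau_1\Omega^2}|k|^{-l}$. For a large fixed $l$ and small $\Delta$, this implies $\sum_{|k|>K}|S_k|\le e^{-\tau_0\Omega^2}$. Hence $y$ is within $e^{-\tau_0\Omega^2/2}$ of its projection.

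*Some coefficient is large.* The transform of $y-d_*p_{\tau_0+\varepsilon}(\cdot-\Delta)$ has modulus
$$
e^{-(\tau_0+\varepsilon)\omega^2}\,\big|\varepsilon^{-1}(e^{\varepsilon\omega^2}-1)-d_*\big| .
$$
On $[\Omega/2,\Omega/2+1]$, the function inside the absolute value has derivative at least $1$, so its $L^2$ norm there is at least $c$. Plancherel's identity gives
$$
e^{-\tau_1\Omega^2/4}\sum_{|k|\le K}|d_k|\ge c\,e^{-(\tau_0+\varepsilon)(\Omega/2+1)^2}-Ce^{-\tau_0\Omega^2/2}.
$$
Thus $\sum_k|d_k|\ge e^{(3\beta-o(1))\Omega^2}$, and $\varepsilon\max_k|d_k|\ge e^{(\beta-o(1))\Omega^2}\to\infty$.

For a maximizing $k$, choose $\eta_k^\star=-\operatorname{sign}d_k$. Then $\hat\eta_k$ has opposite signs at $\boldsymbol\theta^\star$ and $\boldsymbol\theta$, and this persists after sampling. By Theorem 2, $G_0$ is injective on the segment between these points, so $\hat\eta_k$ is continuous there and vanishes somewhere. At that point, (2) gives $\mathcal Q(v,0)=0$ for the coordinate direction $v$ of spike $k$. The Hessian is therefore not positive definite at a point of $\mathcal B(C\varepsilon)$, which proves (b). ∎

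## 7. Conclusion

For the $u$-Laplace family, the VarPro loss has a strong basin of attraction at every positive separation, with a radius bounded below independently of the model order. For singular kernels, the noise threshold and the radius at bounded model order are determined up to constants. For Gaussians, the worst-case radius is determined up to logarithmic factors in the exponent.

Three questions remain open: the exact power of $\Delta$ in Theorem 2(a) when $M$ is unbounded, the removal of the logarithms for $u=2$, and the true rate for even $u\ge4$, where no converse is proved here.
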